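# ON AN APPROXIMATE KY FAN THEOREM AND THE MAXIMAL DIAGONALITY OF TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal rank-$r$ orthogonal approximation of a tensor maximizes the sum of squares of $r$ diagonal entries of the core. We show that for every real tensor of order $N$ this maximum equals the value of a convex program up to a factor $O(N^2)$, independent of the dimensions and of $r$. Moreover, a single orthogonal decomposition attains the maximum up to a factor $O(N^2)$ for all $r$ simultaneously. A randomized algorithm finds such a decomposition by solving polynomially many rank-1 problems. For fixed $N$ and $\epsilon$, it runs in polynomial time if an additional loss of $\epsilon$ times the squared norm of the tensor is allowed. For large $N$, the factor $N^2$ is optimal up to powers of $\ln N$ for the convex program and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for all polynomial time algorithms. The guarantees concern the squared norm captured by the approximation; they are not relative bounds on the residual.

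**Key words.** multilinear algebra, singular value decomposition, low rank orthogonal approximation, maximal diagonality, approximation algorithm

**AMS subject classifications.** 15A69, 15A18, 68W25, 68Q17

## 1. Introduction.

Most higher order tensors cannot be diagonalized by orthogonal side-matrices. A natural substitute is to make the diagonal of the core as large as possible, a criterion used in independent component analysis [8] and in numerical multilinear algebra [7, 17]. For $\mathcal A\in\mathbb R^{d_1\times\cdots\times d_N}$ and $r\le\min_n d_n$, Chen and Saad [7] studied the problem

$$
E_r:=\max\ \sum_{i=1}^r\big\langle\mathcal A,\,u_i^{(1)}\otimes\cdots\otimes u_i^{(N)}\big\rangle_F^2
\quad\text{s.t.}\quad\big\langle u_j^{(n)},u_k^{(n)}\big\rangle=\delta_{jk}\ \text{ for all }n. \tag{1.1}
$$

The optimal rank-$r$ orthogonal approximation of $\mathcal A$ has squared norm $E_r$ and squared residual $\|\mathcal A\|_F^2-E_r$. Chen and Saad proposed the iteration LROAT for (1.1). They asked which initial guesses, or which other algorithms, would reach the global optimum.

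For matrices, three facts make (1.1) easy. The maximum equals the minimum of a convex program, a form of Ky Fan's principle [9]. One decomposition, the SVD, solves the problem for every $r$. Finally, that decomposition is obtained by solving rank-1 problems.

Much less is known for tensors. The case $r=1$ is already NP-hard [12], and orthogonal approximation remains hard at higher ranks [18]. Kolda [15] showed, for a related notion of orthogonality, that truncating a decomposition need not give an optimal approximation. Convergence theorems for LROAT and its relatives [13, 23] concern stationary points, and perturbation theorems [2, 19] assume that $\mathcal A$ is close to an orthogonally decomposable tensor. Yang [24] gave approximation algorithms for arbitrary tensors, with ratios that deteriorate as the problem grows.

This paper shows that all three matrix facts survive, up to a factor that depends only on the order. The contributions are as follows.

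1. A convex program is given whose value $K_r$ satisfies $E_r\le K_r\le128N^2E_r$ for every real tensor and every $r$ (Theorem 3.2).

2. Every real tensor has an orthogonal decomposition whose first $r$ diagonal entries have sum of squares at least $K_r/(CN^2)$ for all $r$ simultaneously, where $C$ is an absolute constant (Theorem 4.2).

3. Such a decomposition is computed by a randomized algorithm from polynomially many rank-1 approximations (Theorem 5.2). For fixed $N$ and $\epsilon$, it is computed in polynomial time with an additive loss $\epsilon\|\mathcal A\|_F^2$ (Theorem 5.4). Nothing is assumed about the rank, the noise or the conditioning.

4. The exponent of $N$ is optimal for the convex program and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for polynomial time algorithms (Theorem 6.3).

The guiding analogy is hypergraph matching. If $\mathcal A$ has entries 0 and 1 and only coordinate vectors are allowed, then (1.1) is the matching problem in an $N$-partite hypergraph. Our program is a matrix version of its fractional vertex cover, and it resembles Pietsch's domination inequality [20]. Our rounding is a matrix version of sampling with alterations [4]. In the discrete problem the gap is at most $N$, so item 4 shows that real tensors behave differently.

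## 2. Covers and packings.

Throughout, $N\ge3$, $d:=\min_nd_n\ge2$, $\mathcal A\ne0$, and $r\in\{1,\dots,d\}$.

**2.1. Notation.** A *tuple* is $x=(x^{(1)},\dots,x^{(N)})$ with $x^{(n)}\in\mathbb R^{d_n}$. It is a *unit tuple* if all its vectors have length one. We write

$$
\mathcal A(x):=\langle\mathcal A,x^{(1)}\otimes\cdots\otimes x^{(N)}\rangle_F .
$$

The spectral norm $\|\mathcal A\|_\sigma$ is the maximum of $\mathcal A(x)$ over unit tuples, so $E_1=\|\mathcal A\|_\sigma^2$. A *contraction* is a matrix of spectral norm at most one. For matrices $Z=(Z^{(1)},\dots,Z^{(N)})$, the tensor $\mathcal A\circ Z$ is defined by

$$
(\mathcal A\circ Z)(x)=\mathcal A(Z^{(1)}x^{(1)},\dots,Z^{(N)}x^{(N)}).
$$

We omit the superscript $(n)$ from formulas that hold in each mode.

An *orthogonal decomposition* is $\mathcal A=\mathcal S\times_1U^{(1)}\cdots\times_NU^{(N)}$ with square orthogonal side-matrices. The diagonal entries of its core $\mathcal S$ are $\sigma_i=\mathcal A(u_i)$, where $u_i$ is the tuple of $i$-th columns. By permuting columns and changing signs, we always arrange that $\sigma_1\ge\cdots\ge\sigma_d\ge0$.

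We often use the telescoping identity

$$
\mathcal A(u)-\mathcal A(x)=\sum_{n=1}^N\mathcal A\big(u^{(1)},\dots,u^{(n-1)},\,u^{(n)}-x^{(n)},\,x^{(n+1)},\dots,x^{(N)}\big). \tag{2.1}
$$

**2.2. Covers.** The following definition gives upper bounds for (1.1).

DEFINITION 2.1. *A* cover *of $\mathcal A$ consists of a number $\lambda\ge0$ and positive semidefinite matrices $Y_1,\dots,Y_N$ such that*

$$
\mathcal A(x)^2\le q(x):=\lambda+\sum_{n=1}^NY_n[x^{(n)}]\qquad\text{for all unit tuples }x,
$$

*where $Y[v]:=v^TYv$. Its* cost *at rank $r$ is $r\lambda+\sum_n\operatorname{tr}Y_n$. The infimum of the cost is denoted by $K_r=K_r(\mathcal A)$.*

For a matrix $A$ with singular values $s_i$, the cover $\lambda=s_r^2$, $Y_1=(AA^T-\lambda I)_+$, $Y_2=0$ has cost $s_1^2+\dots+s_r^2$. Thus the bound below is exact for matrices.

By homogeneity, a cover also controls tuples that are not unit. If $\|x^{(m)}\|\le1$ for all $m\ne n$, and $x^{(n)}$ is arbitrary, then

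$$
\mathcal A(x)^2\le Y_n[x^{(n)}]+\|x^{(n)}\|^2\Big(\lambda+\sum_{m\ne n}Y_m[x^{(m)}]\Big). \tag{2.2}
$$

In particular, $\mathcal A(x)^2\le q(x)$ whenever all the vectors have length at most one. Summing over the tuples in (1.1) gives $E_r\le K_r$. Replacing each $Y_n$ by $Z^{(n)T}Y_nZ^{(n)}$ gives

$$
K_r(\mathcal A\circ Z)\le K_r(\mathcal A)\quad\text{if all }Z^{(n)}\text{ are contractions.} \tag{2.3}
$$

**2.3. Packings.** A *packing* is a finitely supported nonnegative measure $\mu$ on unit tuples such that $\int x^{(n)}x^{(n)T}d\mu\preceq I$ for every $n$. It is an *$r$-packing* if its total mass is at most $r$. Its *value* is

$$
\|\mathcal A\|_\mu^2:=\int\mathcal A(x)^2\,d\mu .
$$

Note that $\|\cdot\|_\mu$ is a seminorm on tensors.

PROPOSITION 2.2. *The maximum value of an $r$-packing is $K_r$, and some cover has cost $K_r$.*

*Proof.* The moments $(\int\mathcal A^2d\mu,\ \int d\mu,\ (\int x^{(n)}x^{(n)T}d\mu)_n)$ of finitely supported nonnegative measures form a convex cone. This cone is generated by a compact set on which the second coordinate is one. Hence it is closed, and the maximum is attained. The zero measure satisfies the constraints strictly, so Lagrange duality holds and the dual optimum is attained. The Lagrangian is

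$$
r\lambda+\sum_n\operatorname{tr}Y_n+\int(\mathcal A^2-q)\,d\mu .
$$

Its supremum over $\mu$ is the cost if $(\lambda,Y)$ is a cover, and is infinite otherwise. □

## 3. The min-max theorem.

To turn a packing into orthonormal vectors, we draw a sparse sample from it and correct the sample. The difficulty is that $\mathcal A(x)$ may be much smaller than $\|\mathcal A\|_\sigma$, so a small correction of $x$ may destroy its value. An optimal cover will control this effect.

Let $\mu$ be an $r$-packing and $0<t\le1$. Draw independent tuples $x_1,\dots,x_r$, each distributed according to $(t/r)\mu$ and equal to the zero tuple with the remaining probability. In each mode put

$$
X=[x_1,\dots,x_r],\quad R=XX^T,\quad U=2(I+R)^{-1}X,\quad Z=(I-R)(I+R)^{-1}. \tag{3.1}
$$

Since $4R+(I-R)^2=(I+R)^2$, we have

$$
UU^T+ZZ^T=I. \tag{3.2}
$$

Thus $U$ and $Z$ are contractions. The columns $u_i$ of $U$ form the corrected sample, and $Z$ describes the space that is left for later use.

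LEMMA 3.1. *For every tensor $\mathcal B$ and every packing $\nu$,*

$$
\mathbb E\sum_{i=1}^r\big(\mathcal B(u_i)-\mathcal B(x_i)\big)^2\le8N^2t^2K_r(\mathcal B), \tag{3.3}
$$

$$
\mathbb E\,\|\mathcal B-\mathcal B\circ Z\|_\nu^2\le10N^2t\,K_r(\mathcal B). \tag{3.4}
$$

*Proof.* Fix a cover $(\lambda,Y)$ of $\mathcal B$ with cost $K=K_r(\mathcal B)$.

We first work in one mode. Let $R_i=R-x_ix_i^T$, which is independent of the tuple $x_i$. Each $x_jx_j^T$ is a projector with mean at most $(t/r)I$. Therefore

$$
\mathbb ER\preceq tI,\qquad\mathbb E\operatorname{tr}R\le rt,\qquad\mathbb ER_i^2\preceq(t+t^2)I\preceq2tI .
$$

Since $(I-R)x_i=-R_ix_i$, the correction is

$$
e_i:=u_i-x_i=Zx_i=-(I+R)^{-1}R_ix_i .
$$

Hence $\|e_i\|\le1$ and $\mathbb E(\|e_i\|^2\mid x_i)\le2t\|x_i\|^2$, where the conditioning is on the whole tuple $x_i$. Also,

$$
\sum_ie_ie_i^T=ZRZ\preceq(I-R)R(I-R)=\sum_iR_ix_ix_i^TR_i ,
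$$

so that $\mathbb E\sum_ie_ie_i^T\preceq2t^2I$.

Now expand $\mathcal B(u_i)-\mathcal B(x_i)$ by (2.1). By (2.2) and $Y[x+e]\le2Y[x]+2Y[e]$, the square of the $n$-th term is at most

$$
2\|e_i^{(n)}\|^2q(x_i)+2\sum_mY_m[e_i^{(m)}].
$$

The expectation of the sum over $i$ is at most

$$
4t^2\int q\,d\mu+4t^2\sum_m\operatorname{tr}Y_m\le8t^2K .
$$

The Cauchy–Schwarz inequality over the $N$ terms proves (3.3).

For (3.4), let $x$ be a unit tuple and put $e=(Z-I)x$ in each mode. Then $\|e\|\le2$, and

$$
(Z-I)^2=4R^2(I+R)^{-2}\preceq R .
$$

Since $\nu$ is a packing, it follows that

$$
\mathbb E\|e\|^2\le t,\qquad\mathbb E\int ee^Td\nu\preceq tI,\qquad\mathbb E\int\|e\|^2d\nu\le rt .
$$

By (2.2), the square of the $n$-th term in the expansion of $(\mathcal B\circ Z)(x)-\mathcal B(x)$ is at most

$$
\lambda\|e^{(n)}\|^2+2\|e^{(n)}\|^2\sum_mY_m[x^{(m)}]+8\sum_mY_m[e^{(m)}].
$$

Its expected integral is at most $rt\lambda+10t\sum_m\operatorname{tr}Y_m\le10tK$. The Cauchy–Schwarz inequality again completes the proof. □

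THEOREM 3.2. *For every real tensor of order $N$ and every $r\le d$,*

$$
E_r\le K_r\le128N^2E_r .
$$

*Proof.* Sample from an $r$-packing of value $K_r$, with $t=1/(32N^2)$. Then $\mathbb E\sum_i\mathcal A(x_i)^2=tK_r$. The inequality $a^2\ge b^2/2-(a-b)^2$ and (3.3) give

$$
\mathbb E\sum_i\mathcal A(u_i)^2\ge\frac{tK_r}{2}-8N^2t^2K_r=\frac{K_r}{128N^2}.
$$

So some contractions $U^{(n)}$ achieve at least this value. The objective is convex in each $U^{(n)}$, and the extreme points of the set of $d_n\times r$ contractions have orthonormal columns. We may therefore replace the $U^{(n)}$, one at a time, by matrices with orthonormal columns without decreasing the objective. □

## 4. One decomposition for all ranks.

The solutions of (1.1) for different ranks may compete for the same directions. Estimate (3.4) resolves this conflict. It says that the damage done to any other packing by a sample at rank $r$ is bounded in terms of $K_r$, however large the value of that packing is. If successive packings have geometrically increasing values, the damage is summable.

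The next proposition allows inexact packings, as needed in Section 5.

PROPOSITION 4.1. *Let $0<\beta\le1$ and $\delta\ge0$. For $r=1,\dots,d$, let $\mu_r$ be an $r$-packing whose value $W_r$ satisfies $\beta K_r\le W_r+\delta$. Put $t=\beta/(10^5N^2)$. Then there is an orthogonal decomposition of $\mathcal A$ with*

$$
\sum_{i=1}^r\sigma_i^2\ge\frac{tW_r}{60}-\delta,\qquad r=1,\dots,d. \tag{4.1}
$$

*It can be computed from the packings in expected polynomial time.*

*Proof.* Let $x_0$ maximize $\mathcal A(x)^2$ over the union of the supports of the packings, and put $w_0=\mathcal A(x_0)^2$. If all supports are empty, take any unit tuple. Since $w_0\ge W_1$,

$$
0<\|\mathcal A\|_\sigma^2\le K_1\le(w_0+\delta)/\beta. \tag{4.2}
$$

Let $r_1$ be the smallest $r$ with $W_r\ge20(w_0+\delta)/t$. Let $r_{l+1}$ be the smallest $r>r_l$ with $W_r\ge4W_{r_l}$, as long as such ranks exist. This list may be empty. Abbreviate $V_l=W_{r_l}$ and $\|\cdot\|_l=\|\cdot\|_{\mu_{r_l}}$. The measure

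$$
\nu_l=\sum_{k>l}2^{l-k}\mu_{r_k}
$$

is a packing.

*Construction.* At stage 0, put $U_0=x_0$ and $Z_0=I-x_0x_0^T$ in each mode, and let $\mathcal B_1=\mathcal A\circ Z_0$. By (2.1), every packing $\nu$ satisfies

$$
\|\mathcal A-\mathcal B_1\|_\nu\le\|\mathcal A\|_\sigma\sum_n\Big(\int\langle x_0^{(n)},x^{(n)}\rangle^2d\nu\Big)^{1/2}\le N\|\mathcal A\|_\sigma. \tag{4.3}
$$

At stage $l\ge1$, sample from $\mu_{r_l}$, form $U_l,Z_l$ by (3.1), and let $\mathcal B_{l+1}=\mathcal B_l\circ Z_l$. Repeat the sampling until the following four conditions hold:

(a) $\sum_i\mathcal A(x_i)^2\ge tV_l/2$;

(b) $\sum_i(\mathcal A(x_i)-\mathcal B_l(x_i))^2\le5t\|\mathcal A-\mathcal B_l\|_l^2$;

(c) $\sum_i(\mathcal B_l(u_i)-\mathcal B_l(x_i))^2\le8\cdot10^{-4}\,tV_l$;

(d) $\|\mathcal B_l-\mathcal B_{l+1}\|_{\nu_l}^2\le10^{-3}V_l$.

The sum in (a) has mean $tV_l$ and variance at most $w_0tV_l$. By Chebyshev's inequality, (a) fails with probability at most $4w_0/(tV_l)\le1/5$. By (2.3) and $\delta\le V_l$, we have $K_{r_l}(\mathcal B_l)\le2V_l/\beta$. Lemma 3.1 and Markov's inequality then show that each of (b), (c), (d) fails with probability at most $1/5$. Hence each trial succeeds with probability at least $1/5$.

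*The value of a stage.* For $1\le j<l$, condition (d) at stage $j$ gives

$$
\|\mathcal B_j-\mathcal B_{j+1}\|_l^2\le2^{l-j}10^{-3}V_j\le2^{j-l}10^{-3}V_l .
$$

By (4.2), (4.3) and the choice of $r_1$, we have $\|\mathcal A-\mathcal B_1\|_l\le10^{-3}\sqrt{V_l}$. Consequently

$$
\|\mathcal A-\mathcal B_l\|_l\le\Big(10^{-3}+\frac{10^{-3/2}}{\sqrt2-1}\Big)\sqrt{V_l}\le0.08\sqrt{V_l}.
$$

Conditions (a)–(c) and the triangle inequality now yield

$$
\sum_{i=1}^{r_l}\mathcal B_l(u_i)^2\ge\Big(\frac1{\sqrt2}-0.08\sqrt5-0.03\Big)^2tV_l\ge\frac{tV_l}{5}. \tag{4.4}
$$

*Assembly.* In each mode let $C_0=I$ and $C_{l+1}=C_lZ_l$, so that $\mathcal B_l=\mathcal A\circ C_l$. Form the matrix $\widehat U=[C_0U_0,\ C_1U_1,\ \dots]$. Identity (3.2) also holds at stage 0, so

$$
\widehat U\widehat U^T=\sum_l\big(C_lC_l^T-C_{l+1}C_{l+1}^T\big)\preceq I .
$$

Call $\mathcal A(\hat u)^2$ the weight of a column tuple $\hat u$. We claim that the $r$ largest weights have sum at least $tW_r/20-\delta$. If no $r_l$ is at most $r$, the weight $w_0$ alone suffices. Otherwise, take the largest $l$ with $r_l\le r$. Then $W_r<4V_l$, and the claim follows from (4.4).

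Keep only the $\lfloor d/2\rfloor$ heaviest column tuples, or all of them if there are fewer. Since $\lfloor d/2\rfloor\ge d/3$, each of these sums decreases by a factor of at most 3.

*Orthonormalization.* We treat the modes one after another. Let $U$ be the current contraction in mode $n$, with $k\le d_n/2$ columns. Write $\mathcal A(u_i)=\langle u_i^{(n)},v_i\rangle$, where $v_i$ depends only on the other modes. Let $P$ be the orthogonal projector onto the span of the $v_i$. Choose a $d_n\times k$ matrix $Q$ with $Q^TQ=I$ and $PQ=0$, and replace $U$ by

$$
PU+Q\,(I-U^TPU)^{1/2}.
$$

This matrix has orthonormal columns, and no value $\mathcal A(u_i)$ has changed. After all modes have been treated, complete the matrices to square orthogonal ones. This proves (4.1). □

Taking $\beta=1$ and $\delta=0$, as Proposition 2.2 permits, gives the main structural result.

THEOREM 4.2. *There is an absolute constant $C$ such that every real tensor of order $N$ has an orthogonal decomposition with*

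$$
\frac{K_r}{CN^2}\le\sum_{i=1}^r\sigma_i^2\le E_r\le K_r\qquad\text{for all }r=1,\dots,d .
$$

Thus the squared diagonal of every other orthogonal decomposition is weakly majorized by $CN^2(\sigma_1^2,\dots,\sigma_d^2)$. In particular, this one decomposition maximizes the $\ell_p$ norm of the diagonal within a factor $\sqrt C\,N$ for every $p\ge2$.

The squares cannot be removed from the theorem. For $\mathcal A=e_1\otimes I\in\mathbb R^{d\times d\times d}$, every diagonal has $\sum_i\sigma_i^2\le1$, and for each $r$ some diagonal has $r$ entries equal to $r^{-1/2}$. If one diagonal satisfies $\sigma_1+\dots+\sigma_r\ge c\sqrt r$ for all $r$, then Hardy's inequality forces $c^2\le4/\ln d$.

## 5. Computing the decomposition.

In this section $\|\mathcal A\|_F=1$, $A_{(n)}$ is the mode-$n$ unfolding, and $D=1+\sum_nd_n$. We count matrix eigenvalue decompositions and Gaussian samples as polynomial time operations, and we ignore rounding errors.

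**5.1. Reduction to rank-1 problems.** Call a tensor $\mathcal B$ *normalized* if $\|B_{(1)}\|_2\le1$ and $\|B_{(2)}\|_2\le1$. For $0<\alpha\le1$ and $\delta\ge0$, an *$(\alpha,\delta)$-solver* takes a normalized tensor $\mathcal B$ and returns a unit tuple $y$ with

$$
\mathcal B(y)^2\ge\alpha\|\mathcal B\|_\sigma^2-\delta .
$$

For a unit tuple $x$, define the $D\times D$ block diagonal matrix

$$
M(x)=\operatorname{diag}\big(1/r,\ x^{(1)}x^{(1)T},\ \dots,\ x^{(N)}x^{(N)T}\big).
$$

A measure $\mu$ is an $r$-packing exactly when $\int M\,d\mu\preceq I$. Algorithm 1 applies the packing method of Garg and Könemann [10], with matrix exponential weights as in [1]. Lines 5 and 6 convert its search step into ordinary rank-1 problems.

**Algorithm 1** Construction of an $r$-packing

1. $H\leftarrow0$.
2. **repeat**
3. &emsp; $\operatorname{diag}(\omega,\Omega_1,\dots,\Omega_N)\leftarrow e^H/\operatorname{tr}e^H$.
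4. &emsp; $\lambda\leftarrow\omega/r$; $\ Y_n\leftarrow\Omega_n+A_{(n)}A_{(n)}^T$ for $n\le2$; $\ Y_n\leftarrow\Omega_n$ for $n>2$.
5. &emsp; For each $s=2^j\lambda\le6$, $j\ge0$, put $C_s^{(n)}=(I+Y_n/s)^{-1/2}$ and apply the solver to $\mathcal B_s=s^{-1/2}\mathcal A\circ C_s$, obtaining $y_s$.
6. &emsp; Choose the $s$ with the largest $\mathcal B_s(y_s)^2$, and let $x^{(n)}$ be $C_s^{(n)}y_s^{(n)}$ scaled to unit length.
7. &emsp; Record $x$, and set $H\leftarrow H+M(x)$.
8. **until** $\|H\|_2\ge2\ln D$.
9. Return the measure that gives mass $1/\|H\|_2$ to each recorded tuple.

LEMMA 5.1. *With an $(\alpha,\delta)$-solver, Algorithm 1 makes $O(r\ln^2D)$ calls and returns an $r$-packing of value at least $\alpha K_r/48-\delta$.*

*Proof.* The output is an $r$-packing by construction. The first diagonal entry of $H$ grows by $1/r$ in each iteration, so there are at most $\lceil2r\ln D\rceil$ iterations. In line 4 we have $\lambda\ge1/(rD^3)$, so line 5 uses $O(\ln D)$ values of $s$. Each $\mathcal B_s$ is normalized, because all $C_s^{(n)}$ are contractions and $A_{(n)}A_{(n)}^T\preceq Y_n$ for $n\le2$.

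Consider one iteration. Put

$$
q(x)=\lambda+\sum_nY_n[x^{(n)}],\qquad p(x)=\frac{\operatorname{tr}(e^HM(x))}{\operatorname{tr}e^H}.
$$

Then $\lambda\le p(x)\le q(x)\le3$ on unit tuples, and $r\lambda+\sum_n\operatorname{tr}Y_n=3$. Let $\theta$ be the maximum of $\mathcal A(x)^2/q(x)$, attained at $x_*$. Since $(\theta\lambda,\theta Y)$ is a cover, $\theta\ge K_r/3$.

The map $y\mapsto x$ in line 6 is a bijection of unit tuples, and

$$
\mathcal B_s(y)^2=\frac{\mathcal A(x)^2}{s\prod_n\big(1+Y_n[x^{(n)}]/s\big)}.
$$

The denominator is at least $q(x)$, because $s\ge\lambda$. If $q(x)\le s<2q(x)$, it is at most $se^{q(x)/s}\le4q(x)$. Taking $x=x_*$ shows that some $s$ in line 5 has $\|\mathcal B_s\|_\sigma^2\ge K_r/12$. The recorded tuple therefore satisfies

$$
\mathcal A(x)^2\ge(\alpha K_r/12-\delta)\,p(x). \tag{5.1}
$$

Since $0\preceq M(x)\preceq I$, we have $e^{M(x)}\preceq I+2M(x)$. The Golden–Thompson inequality $\operatorname{tr}e^{H+M}\le\operatorname{tr}(e^He^M)$ shows that line 7 increases $\ln\operatorname{tr}e^H$ by at most $2p(x)$. At termination,

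$$
\|H\|_2\le\ln D+2\sum p(x),
$$

where the sum is over the iterations. Hence $\sum p(x)\ge\|H\|_2/4$. If $\alpha K_r/12\ge\delta$, summing (5.1) proves the lemma. Otherwise the claimed bound is negative. □

Run Algorithm 1 for $r=1,\dots,d$, and apply Proposition 4.1 with $\beta=\alpha/48$. This gives the following theorem.

THEOREM 5.2. *There is an absolute constant $C$ with the following property. Given $\mathcal A$ with $\|\mathcal A\|_F=1$, a randomized algorithm makes $O(d^2\ln^2D)$ calls to an $(\alpha,\delta)$-solver, uses expected polynomial additional time, and returns an orthogonal decomposition with*

$$
\sum_{i=1}^r\sigma_i^2\ge\frac{\alpha^2K_r}{CN^2}-2\delta,\qquad r=1,\dots,d .
$$

In particular, any method that approximates $E_1$ with ratio $\alpha$ yields a method that approximates every $E_r$ with ratio $\alpha^2/(CN^2)$.

**5.2. A polynomial time algorithm.** Normalized tensors admit an efficient solver. It is based on Gaussian contraction, a technique used for tensor decomposition in [16, 21]. We need the following bound [22, Theorem 4.1.1]. For $d_1\times d_2$ matrices $B_k$ and independent standard Gaussians $g_k$,

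$$
\mathbb E\Big\|\sum_kg_kB_k\Big\|_2\le\sqrt{2v\ln(d_1+d_2)},\qquad v=\max\Big\{\Big\|\sum_kB_kB_k^T\Big\|_2,\ \Big\|\sum_kB_k^TB_k\Big\|_2\Big\}. \tag{5.2}
$$

LEMMA 5.3. *For $0<\delta<1$ there is a randomized $(1,\delta)$-solver with failure probability at most $e^{-D}$ and running time $c(N,\delta)(d_1\cdots d_N)^{O(1/\delta^2)}$.*

*Proof.* Put $\eta=\delta/8$. For $g\in\mathbb R^{d_3\times\cdots\times d_N}$, let $T(g)$ be the $d_1\times d_2$ matrix obtained by contracting $\mathcal B$ with $g$. Choose a unit rank-1 tensor $z$ with $\|T(z)\|_2=\|\mathcal B\|_\sigma$. Write a standard Gaussian $g$ as $\xi z+g'$ with $g'\perp z$. The variables $\xi$ and $g'$ are independent.

By Jensen's inequality and (5.2) with $v\le1$,

$$
\mathbb E\|T(g')\|_2\le\mathbb E\|T(g)\|_2\le\sqrt{2\ln D}.
$$

So with probability at least $D^{-O(1/\eta^2)}$, both $\|T(g')\|_2\le\sqrt{8\ln D}$ and $\xi\ge\sqrt{8\ln D}/\eta$ hold. In that event $\|T(g)/\xi-T(z)\|_2\le\eta$. Let $\mathcal B'$ be the contraction of $\mathcal B$, in its first two modes, with a leading singular pair of $T(g)$. Then

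$$
\|\mathcal B'\|_\sigma\ge\|\mathcal B\|_\sigma-2\eta,\qquad\|\mathcal B'\|_F\le1 .
$$

In each remaining mode, keep the left singular vectors of the unfolding of $\mathcal B'$ whose singular values exceed $\eta/N$. There are at most $N^2/\eta^2$ of them. By (2.1), restriction to their spans lowers the spectral norm by at most $\eta$. Searching over $(\eta/N)$-nets of the unit spheres of these spans loses at most another $\eta$. If one of the spans is zero, arbitrary unit vectors suffice. The number of tuples searched is bounded in terms of $N$ and $\eta$.

We obtain $y$ with $|\mathcal B(y)|\ge\|\mathcal B\|_\sigma-4\eta$. Since $\|\mathcal B\|_\sigma\le1$, this gives $\mathcal B(y)^2\ge\|\mathcal B\|_\sigma^2-\delta$. Repeat the trial $D^{O(1/\eta^2)}$ times and keep the best tuple. □

We use this solver in Theorem 5.2 with $\delta=\epsilon/2$. Each call is repeated so that a union bound applies, and the algorithm is stopped if it exceeds ten times its expected running time.

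THEOREM 5.4. *For $0<\epsilon<1$ there is a randomized algorithm with running time $c(N,\epsilon)(d_1\cdots d_N)^{O(1/\epsilon^2)}$ that, for every real tensor $\mathcal A$, returns with probability at least $2/3$ an orthogonal decomposition satisfying*

$$
\sum_{i=1}^r\sigma_i^2\ge\frac{E_r}{CN^2}-\epsilon\|\mathcal A\|_F^2,\qquad r=1,\dots,d .
$$

*Here $C$ and the constant in the exponent are absolute.*

LROAT never decreases the objective of (1.1) [7, Theorem 5.4]. If it is started from the first $r$ columns of this decomposition, all its iterates satisfy the same bound.

## 6. The dependence on the order.

We now encode independent sets of graphs of degree nearly $N^2$ in tensors of order $N$. Adjacent vertices receive vectors whose inner product is only about $(\ln N)/N$. We therefore need a tensor that detects such small displacements when they add up over the modes.

**6.1. A tensor with a narrow peak.** We use Banach's theorem [3]: the spectral norm of a real symmetric multilinear form equals the maximum absolute value of its polynomial on the unit sphere.

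LEMMA 6.1. *Let $m,\Delta\ge1$ and $L\ge16$. There is a real $m$-linear form $\Phi$ on $\mathbb R\times\mathbb R^\Delta$ with $\|\Phi\|_\sigma\le1$ and $\Phi((1,0),\dots,(1,0))\ge3/4$ that has the following property. For vectors $z_n=(c_n,y_n)$ of length at most one,*

$$
|\Phi(z_1,\dots,z_m)|\le3e^{-L/16}
$$

*unless both*

$$
\sum_n(1-c_n^2)\le L/2\qquad\text{and}\qquad\Big\|\sum_nc_ny_n\Big\|\le L. \tag{6.1}
$$

*Proof.* For real $b$, let $\Psi_b$ be the symmetric $m$-linear form whose polynomial is $\operatorname{Re}(c+\mathrm ib\|y\|)^m$. Banach's theorem gives $\|\Psi_1\|_\sigma\le1$. Put $s=\sum_n(1-c_n^2)$. By scaling,

$$
|\Psi_b(z)|\le\prod_n(c_n^2+b^2\|y_n\|^2)^{1/2}\le e^{(b^2-1)s/2}. \tag{6.2}
$$

Let $b$ be a centered Gaussian with variance $1/L$, and define

$$
\Phi=\mathbb E\big[\Psi_b\,\mathbf 1_{|b|\le1/2}\big].
$$

The value of $\Phi$ at $((1,0),\dots,(1,0))$ is $\Pr(|b|\le1/2)\ge1-e^{-L/8}\ge3/4$. By (6.2), $|\Phi(z)|\le e^{-3s/8}$. This proves the norm bound and settles the case $s>L/2$.

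Now let $s\le L/2$, and suppose that $\Theta=\sum_nc_ny_n$ has length greater than $L$. By (6.2),

$$
|\Phi(z)-\mathbb E\Psi_b(z)|\le\mathbb E\big[e^{Lb^2/4}\mathbf 1_{|b|>1/2}\big]\le\sqrt2\,e^{-L/16}. \tag{6.3}
$$

Let $g\in\mathbb R^\Delta$ be a centered Gaussian vector with covariance $I/L$. Then

$$
\mathbb E\Psi_b(z)=\mathbb E\prod_n(c_n+\mathrm i\,g^Ty_n),
$$

because both sides are symmetric multilinear forms with the same polynomial.

Shift the contour of integration from $g$ to $g+\mathrm ih$, where $h=\Theta/\|\Theta\|$. This multiplies the modulus of the Gaussian density by $e^{L/2}$. The squared modulus of the $n$-th factor becomes

$$
(c_n-h^Ty_n)^2+(g^Ty_n)^2\le\exp\big(-2c_nh^Ty_n+(g^Ty_n)^2\big).
$$

The matrix $P=\sum_ny_ny_n^T$ has trace at most $L/2$, so $\det(I-P/L)\ge1/2$. Hence

$$
|\mathbb E\Psi_b(z)|\le e^{L/2-\|\Theta\|}\det(I-P/L)^{-1/2}\le\sqrt2\,e^{-L/2}.
$$

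Together with (6.3), this proves the lemma. □

**6.2. From graphs to tensors.** For sufficiently large $N$, set

$$
m=N-2,\qquad L=\lceil32\ln N\rceil,\qquad\gamma=\frac{8L}{m},\qquad\Delta=\Big\lfloor\frac1{2eL\gamma^2}\Big\rfloor .
$$

Then $\Delta$ has order $N^2/\ln^3N$. Let $\iota(G)$ denote the independence number of a graph $G$.

PROPOSITION 6.2. *Fix a sufficiently large $N$. From a graph $G$ with $d$ vertices and maximum degree at most $\Delta$, a randomized polynomial time construction gives a $d\times\cdots\times d$ tensor $\mathcal A$ of order $N$ such that, with probability at least $0.9$,*

$$
\iota(G)/3\le E_d\le2\,\iota(G),\qquad\|\mathcal A\|_F^2\le C_NE_d ,
$$

*where $C_N$ depends only on $N$. If $G$ is the complete graph on $\Delta+1$ vertices, then on the same event $K_d\ge d/4$.*

*Proof.* We will use $\iota(G)\ge d/(\Delta+1)\ge d/N^2$.

*The vectors.* Let $S$ be the adjacency matrix of $G$ with independent random signs on the edges; see [5] for the use of signs to reduce the spectral radius. Only closed walks that use every edge an even number of times contribute to $\mathbb E\operatorname{tr}S^{2L}$. Such a walk is determined by its initial vertex, a pairing of steps that use the same edge, and one choice of a neighbor for each pair. There are at most $(2L)^L$ pairings. Therefore

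$$
\mathbb E\operatorname{tr}(\gamma S)^{2L}\le d\,(2L\Delta\gamma^2)^L\le de^{-L}.
$$

Assume from now on that $\operatorname{tr}(\gamma S)^{2L}\le10de^{-L}$, which has probability at least $0.9$.

Let $F\succeq0$ be the negative part of $I+\gamma S$. Comparing eigenvalues gives $\operatorname{tr}F\le\operatorname{tr}(\gamma S)^{2L}$. Choose vectors $b_v\in\mathbb R^d$ with Gram matrix $I+\gamma S+F$, and put $a_v=b_v/\|b_v\|$. Discard the vertices with $F_{vv}>e^{-L/2}$. There are at most $10de^{-L/2}\le\iota(G)/10$ of them. Since $e^{-L/2}\le N^{-16}$, any two remaining adjacent vertices satisfy

$$
\gamma/2\le|\langle a_v,a_w\rangle|\le2\gamma\le1/2. \tag{6.4}
$$

*The tensor.* For each remaining vertex $v$, project the vectors of its neighbors onto $a_v^\perp$, and let $H_v$ be their span. Identify $H_v$ isometrically with a subspace of $\mathbb R^\Delta$. Let $\Phi_v$ be $\Phi$ composed, in each of its $m$ modes, with the contraction

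$$
x\mapsto(\langle x,a_v\rangle,\ P_{H_v}x),
$$

where $P_{H_v}$ is the orthogonal projector. With $e_v$ denoting a coordinate vector, define

$$
\mathcal A=\sum_v\Phi_v\otimes e_v\otimes e_v .
$$

*The lower bound.* Take an independent set $J$ of remaining vertices with $|J|\ge0.9\,\iota(G)$. The vectors $b_v$, $v\in J$, have Gram matrix $I+F_{JJ}$. The columns $u_v$ of their polar factor are orthonormal, and

$$
\sum_{v\in J}\|u_v-a_v\|^2\le\sum_{v\in J}\|u_v-b_v\|^2=\|(I+F_{JJ})^{1/2}-I\|_F^2\le\operatorname{tr}F_{JJ}\le|J|N^{-16}.
$$

The first inequality holds because $a_v$ is the projection of $b_v$ onto the unit ball. By (2.1),

$$
\mathcal A(u_v,\dots,u_v,e_v,e_v)\ge3/4-m\|u_v-a_v\|.
$$

Thus $E_d\ge(3/4-N^{-7})^2|J|\ge\iota(G)/3$. It also follows that

$$
\|\mathcal A\|_F^2\le d\,\|\Phi\|_F^2\le3N^2\|\Phi\|_F^2\,E_d .
$$

*The upper bound.* Say that a unit tuple $x$ is *attached* to $v$ if its first $m$ vectors satisfy (6.1) in the coordinates of $\Phi_v$. Suppose that $x$ is attached to $v$ and $\tilde x$ is attached to a neighbor $w$. For $n\le m$, put

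$$
c_n=\langle x^{(n)},a_v\rangle,\quad p_n=c_nx^{(n)}-a_v,\qquad\tilde c_n=\langle\tilde x^{(n)},a_w\rangle,\quad\tilde p_n=\tilde c_n\tilde x^{(n)}-a_w .
$$

First, $x\ne\tilde x$. Otherwise (6.4) gives $c_n^2+\tilde c_n^2\le3/2$ for every $n$, which contradicts (6.1) because $m/2>L$.

Next, $\|p_n\|^2=1-c_n^2$ and $\langle p_n,a_v\rangle=c_n^2-1$. Also $P_{H_v}p_n=c_nP_{H_v}x^{(n)}$, and $a_w$ lies in $\mathbb Ra_v\oplus H_v$. These facts, their analogues for $\tilde x$, and (6.1) give

$$
\Big|\sum_n\langle p_n,a_w\rangle\Big|\le\frac{3L}2,\qquad\Big|\sum_n\langle a_v,\tilde p_n\rangle\Big|\le\frac{3L}2,\qquad\Big|\sum_n\langle p_n,\tilde p_n\rangle\Big|\le\frac L2 .
$$

Therefore

$$
\Big|\sum_{n=1}^mc_n\tilde c_n\langle x^{(n)},\tilde x^{(n)}\rangle\Big|\ge m|\langle a_v,a_w\rangle|-\frac{7L}2\ge\frac L2>0 .
$$

So $x$ and $\tilde x$ cannot be orthogonal in every mode.

Now let $x_1,\dots,x_d$ be feasible for (1.1). We have shown that the vertices to which some $x_i$ is attached form an independent set. The Cauchy–Schwarz inequality in the last mode gives

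$$
\mathcal A(x_i)^2\le\sum_v\Phi_v(x_i)^2\langle x_i^{(N-1)},e_v\rangle^2 ,
$$

where $\Phi_v$ is applied to the first $m$ vectors of $x_i$. Summing over $i$ and using Lemma 6.1, we obtain

$$
\sum_i\mathcal A(x_i)^2\le\sum_v\max_i\Phi_v(x_i)^2\le\iota(G)+9e^{-L/8}d\le2\,\iota(G).
$$

*The complete graph.* If $d=\Delta+1$, then $10de^{-L}<1$. Hence $\|\gamma S\|_2<1$ and $F=0$. No vertex is discarded, and the Gram matrix of the $a_v$ has norm at most 2. Giving mass $1/2$ to each tuple $(a_v,\dots,a_v,e_v,e_v)$ defines a $d$-packing of value at least $9d/32$. □

**6.3. Optimality of the exponent.** We use the following theorem of Chan [6]. There is $c_0>0$ such that, for every sufficiently large fixed $\Delta$, it is NP-hard to approximate the independence number of graphs of maximum degree at most $\Delta$ within a factor $c_0\Delta/\ln^4\Delta$.

THEOREM 6.3. *There is an absolute constant $c>0$ such that the following hold for every sufficiently large $N$.*

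(i) *Some real tensor of order $N$ has $K_d\ge c\,(N^2/\ln^3N)\,E_d$.*

(ii) *Let $\rho=cN^2/\ln^7N$. There is $\epsilon_N>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm returns, for every rational tensor of order $N$ and with probability at least $2/3$, a number between $E_d/\rho-\epsilon_N\|\mathcal A\|_F^2$ and $E_d$.*

*Proof.* For (i), apply Proposition 6.2 to the complete graph. It gives $K_d/E_d\ge(\Delta+1)/8$.

For (ii), take $\epsilon_N=1/(2\rho C_N)$. On the tensors of Proposition 6.2, such an algorithm returns a number between $\iota(G)/(6\rho)$ and $2\iota(G)$ with probability at least $0.6$. This probability can be amplified by taking medians. The independence number is then approximated within a factor $12\rho$. For small $c$, Chan's theorem implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

Finally, $\sqrt{E_d}$ is 1-Lipschitz in the Frobenius norm. Rounding the entries of $\mathcal A$ to rationals with polynomially many bits therefore changes only the constants. □

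## 7. Concluding remarks.

A tensor need not have an SVD, but every real tensor has an orthogonal decomposition that retains the Ky Fan property of the SVD up to a factor depending only on the order. Up to that factor, the maximal diagonal is the value of a convex program, and computing it reduces to rank-1 approximation.

The results have some limits. The absolute constants are large, and we have neither optimized them nor tested the algorithms numerically. The convex program has infinitely many constraints, and checking them is essentially a rank-1 problem. Removing the additive term from Theorem 5.4 would give a constant factor approximation of the spectral norm, which is not expected to be possible in polynomial time [11]. The bounds concern the captured squared norm, so for tensors with a very small residual the perturbation results [2, 19] are more informative.

It remains to find the best constants for $N=3$, and the smallest loss relative to $E_r$ that is forced by using one decomposition for all ranks. Another open question is whether Theorem 4.2 holds for symmetric tensors with equal side-matrices, or for the weaker notions of orthogonality in [14].
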